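# The Cost of Variable Parameters in the Partially Projective Algorithm for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much the partially projective algorithm of Bejenaru and Postolache can lose when its parameters vary. The problem is assumed consistent, and the parameters are kept away from 0 and 1. If the first $N$ parameter triples have range at most $\tau$ and total variation at most $V$, then the shortest of the first $N$ steps is $O(R\sqrt{1+\tau V}/N)$, where $R$ is the initial distance to the solution set. Examples in $\mathbb R^4$ show that this order is exact. Thus, the stopping test on successive iterates can require order $\varepsilon^{-2}$ iterations, whereas the CQ algorithm and the fully projective three-step algorithm need only $O(\varepsilon^{-1})$. In finite dimension, orbits have finite length if the variation on the windows $[N,2N]$ is bounded, and no bound tending to infinity suffices. The same upper bounds and examples apply to relaxed cyclic projections.

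**Keywords:** split feasibility problem; partially projective algorithm; asymptotic regularity; lower bound; finite length

**MSC:** 47J25; 47H09; 90C25

## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of a convex set $C$ whose image under a linear operator lies in a convex set $Q$. Its standard solver is Byrne's CQ algorithm [2]. Feng et al. [3] inserted the CQ operator into the three-step scheme of Thakur et al. [4], obtaining the SFP-TTP algorithm.

Bejenaru and Postolache [5] then removed all but one of the projections onto $C$. Their convergence results allow three variable parameter sequences. In an experiment with constant parameters, their algorithm met the test $\|x_{n+1}-x_n\|<\varepsilon$ sooner than both predecessors. We ask how far this advantage can be turned into a theorem.

The general theory of averaged mappings gives steps of order $n^{-1/2}$ (see [6]). For cyclic projections onto subspaces, Badea and Seifert [7] obtained $o(1/n)$. For convex sets, Reich and Zalas ([8], Theorem 3.2) obtained $o(n^{-1/2})$. These two results concern the powers of one operator. Böhm and Daniilidis [9] allowed variable step sizes. Using [10], they proved that proximal gradient orbits in $\mathbb R^d$ have finite length when a minimizer exists and the step sizes are below the inverse Lipschitz constant. Their argument needs an objective function that decreases at every iteration. Examples of infinite length are known when each single projection counts as a step [11]. Here, as in [9], only complete iterations are counted.

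We show that partial projection makes the algorithm sensitive to changes of its parameters, and we find the exact order of this effect. For consistent problems and parameters in a compact subset of $(0,1)^3$, the price is the factor $\sqrt{1+\tau V}$ (Theorems 1 and 3). Neither predecessor pays it (Proposition 1). An arbitrarily small alternation of one parameter around the value used in [5] already raises the worst-case iteration count from order $\varepsilon^{-1}$ to order $\varepsilon^{-2}$. We also find how much variation is compatible with finite length in finite dimension (Theorems 2 and 4).

Three ideas are borrowed from analysis. Lemma 5 is modeled on Brézis' smoothing inequality for subgradient flows [12]. Freezing coefficients is a standard device for non-autonomous linear evolution equations; see [13], and see [14] for symmetric forms of bounded variation. Lemma 6 is a discrete one-sided reverse Hölder inequality, in the manner of Gehring [15] and Sawyer [16]. The versions needed here are proved in full.

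## 2. Preliminaries

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A\colon H_1\to H_2$ be a nonzero bounded linear operator. We always assume that
$$\Omega=\{x\in C: Ax\in Q\}\neq\emptyset,$$
and we write $R=d(x_0,\Omega)$ for the initial point $x_0\in C$. Set
$$r(x)=(I-P_Q)Ax,\qquad U_\sigma=P_C\Big(I-\frac{\sigma}{\|A\|^2}A^*r\Big),\qquad S=I-\frac{2}{\|A\|^2}A^*r .$$
This is the form of $S$ used in the proof of Lemma 6 of [5]. It agrees with formula (3) of that paper when $Q$ is a cone or $\|A\|=\sqrt2$, and both conditions hold in our examples. Dividing $A$ and $Q$ by $\|A\|$ changes neither $U_\sigma$ nor $S$, so we take $\|A\|=1$ until Section 4.

Fix $a\in(0,1/4]$. A *schedule* is a sequence $\theta_n=(\alpha_n,\beta_n,\gamma_n)$ in $[a,1-a]^3$. The letter $K$ denotes positive constants that depend only on $a$ and may change from line to line.

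**Algorithm 1** (CQ [2]). Set $x_{n+1}=U_{\sigma_n}x_n$, where $\sigma_n\in[a,2-a]$.

**Algorithm 2** (SFP-TTP [3]). With $U=U_\sigma$ and $\sigma\in[a,2-a]$, set
$$u_n=(1-\gamma_n)x_n+\gamma_nUx_n,\quad v_n=(1-\beta_n)u_n+\beta_nUu_n,\quad x_{n+1}=(1-\alpha_n)Uu_n+\alpha_nUv_n .$$

**Algorithm 3** (partially projective [5]). Set
$$u_n=(1-\gamma_n)x_n+\gamma_nSx_n,\quad v_n=(1-\beta_n)u_n+\beta_nSu_n,\quad x_{n+1}=P_C[(1-\alpha_n)Su_n+\alpha_nSv_n].$$

We abbreviate Algorithm 3 as $x_{n+1}=T_{\theta_n}x_n$, with $T_\theta$ defined on all of $H_1$. Using the maximum norm for parameters, define
$$\tau_N=\max_{k,n<N}|\theta_k-\theta_n|,\qquad V_N=\sum_{n=1}^{N-1}|\theta_n-\theta_{n-1}|,\qquad W_N=\sum_{n=N}^{2N-1}|\theta_{n+1}-\theta_n| .$$
Note that $V_N\le N\tau_N$. The iteration count of the stopping test in [5] is
$$N_\varepsilon=\min\{n\ge1:\|x_n-x_{n-1}\|<\varepsilon\}.$$

We recall some standard facts (see [17]).

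**Lemma 1.**

(i) *The projection $P_C$ is nonexpansive, and $\langle w-P_Cw,c-P_Cw\rangle\le0$ for $c\in C$. Hence, for nonempty closed convex $C'\subset C$,*
$$\|P_{C'}w-P_Cw\|^2\le d(w,C')^2-d(w,C)^2 .$$

(ii) *The function $f=\frac12\|r\|^2$ is convex. For $x\in C$, $p\in\Omega$ and $0<\sigma<2$,*
$$\|U_\sigma x-p\|^2\le\|x-p\|^2-2\sigma(2-\sigma)f(x),\qquad f(U_\sigma x)\le f(x)-\Big(\frac1\sigma-\frac12\Big)\|U_\sigma x-x\|^2 .$$

The first inequality in (ii) follows from $\langle r(x),Ax-Ap\rangle\ge\|r(x)\|^2$. The second is the descent inequality for a projected gradient step.

A sequence $\{p_j\}$ is *self-contracted* if $\|p_j-p_k\|\le\|p_i-p_k\|$ whenever $i\le j\le k$.

**Lemma 2** ([10], Theorem 3.3; see also [9], Section 2). *There is a constant $c_d$ such that every bounded self-contracted sequence in $\mathbb R^d$ satisfies $\sum_j\|p_{j+1}-p_j\|\le c_d\operatorname{diam}\{p_j\}$.*

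## 3. Main Results

We begin with the two older algorithms, for which a routine descent argument works for every schedule.

**Proposition 1.** *Algorithms 1 and 2 satisfy $\sum_{n\ge0}(n+1)\|x_{n+1}-x_n\|^2\le KR^2$. In particular, $N_\varepsilon\le1+KR/\varepsilon$.*

**Proof.** Let $p=P_\Omega x_0$. We claim that
$$f(x_n)\le K\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2\big),\qquad \|x_{n+1}-x_n\|^2\le K\big(f(x_n)-f(x_{n+1})\big).$$
For Algorithm 1, this is Lemma 1(ii).

For Algorithm 2, convexity shows that passing from $x_n$ to $u_n$ achieves at least the fraction $a$ of both decrements in that lemma. The later stages increase neither $f$ nor the distance to $p$. Nonexpansiveness gives $\|Uv_n-v_n\|\le\|Uu_n-u_n\|\le\|Ux_n-x_n\|$, so $\|x_{n+1}-x_n\|\le3\|Ux_n-x_n\|$. This proves the claim. Finally,
$$\sum_{k\ge0}\sum_{n\ge k}\|x_{n+1}-x_n\|^2\le K\sum_{k\ge0}f(x_k)\le KR^2 .\qquad\square$$

From now on, $\{x_n\}$ is generated by Algorithm 3. We first collect all dependence on the parameters into one linear operator. Put
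$$\mathbb H=H_2^3\times H_1,\qquad D=Q^3\times C,\qquad Lg=A^*(g^1+g^2+g^3)+g^4,\qquad \rho(x)=d(L^*x,D).$$
Since $L^*x=(Ax,Ax,Ax,x)$, the function $\rho$ vanishes exactly on $\Omega$.

**Lemma 3.** *There are constants $0<\kappa\le1\le\Lambda$, depending only on $a$, and linear operators $B_\theta$ on $\mathbb H$ such that*
$$\langle B_\theta g,g\rangle\ge\kappa\|g\|^2,\qquad \|L\|^2\le\Lambda,\qquad \|B_\theta\|\le\Lambda,\qquad \|B_\theta-B_{\theta'}\|\le\Lambda|\theta-\theta'| .$$
*Moreover, for every $x\in H_1$ and $\theta\in[a,1-a]^3$ there is $g=g_\theta(x)\in\mathbb H$ such that, with $m=\frac12(x+T_\theta x)$,*
$$x-T_\theta x=Lg,\qquad z:=L^*m-B_\theta g\in D,\qquad \langle g,z'-z\rangle\le0\quad\text{for all }z'\in D. \tag{1}$$

**Proof.** Let $u,v$ be the intermediate points of the step from $x$. Put $w=(1-\alpha)Su+\alpha Sv$ and $b=1-\alpha+\alpha\beta$. Define
$$g=\big(2\gamma r(x),\,2b\,r(u),\,2\alpha r(v),\,w-P_Cw\big),\qquad z=(P_QAx,\,P_QAu,\,P_QAv,\,P_Cw).$$
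Then $z\in D$, and Lemma 1(i) gives the inequality in (1). We have
$$u=x-A^*g^1,\qquad v=u-\frac\beta bA^*g^2,\qquad w=u-A^*g^2-A^*g^3 .$$
Hence $x-T_\theta x=Lg$ and $z=L^*x-M_\theta g$, where
$$M_\theta g=\Big(\frac{g^1}{2\gamma},\ \ AA^*g^1+\frac{g^2}{2b},\ \ AA^*g^1+\frac\beta bAA^*g^2+\frac{g^3}{2\alpha},\ \ Lg\Big).$$
Thus (1) holds with $B_\theta=M_\theta-\frac12L^*L$. The norm and Lipschitz bounds follow from this formula.

Put $t=1-\beta/b=(1-\alpha)(1-\beta)/b\in(0,1)$. Expanding $\|Lg\|^2$ and using $\|A\|=1$, we obtain, for every $g\in\mathbb H$,
$$2\langle B_\theta g,g\rangle\ge\frac{1-\gamma}{\gamma}\|g^1\|^2+\frac{1-b}{b}\|g^2\|^2+\frac{1-\alpha}{\alpha}\|g^3\|^2-2t\|g^2\|\|g^3\|+\|g^4\|^2 .$$
The coefficients of $\|g^2\|^2$ and $\|g^3\|^2$ have product $t>t^2$. So the right side is a positive definite form in the four norms. Compactness of $[a,1-a]^3$ provides $\kappa$. $\square$

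The rest of this section uses only the properties in Lemma 3. Since $L^*x-z=(B_\theta+\frac12L^*L)g$, we have
$$\rho(x)\le2\Lambda\|g_\theta(x)\|. \tag{2}$$

**Lemma 4.** *Let $x,x',p\in H_1$, $g=g_\theta(x)$ and $g'=g_{\theta'}(x')$. Then*
$$\|T_\theta x-p\|^2+\kappa\|g\|^2\le\|x-p\|^2+\kappa^{-1}\rho(p)^2, \tag{3}$$
$$\|T_\theta x-T_{\theta'}x'\|^2+\kappa\|g-g'\|^2\le\|x-x'\|^2+\kappa^{-1}\Lambda^2|\theta-\theta'|^2\|g\|^2. \tag{4}$$

**Proof.** Applying (1) with $z'=P_DL^*p$ gives
$$\|x-p\|^2-\|T_\theta x-p\|^2=2\langle g,B_\theta g+z-L^*p\rangle\ge2\kappa\|g\|^2-2\|g\|\rho(p).$$
Next, let $z'$ be the point associated with $x'$ and $\theta'$ in (1). Then $\langle g-g',z-z'\rangle\ge0$, so
$$\begin{aligned}\|x-x'\|^2-\|T_\theta x-T_{\theta'}x'\|^2&\ge2\langle g-g',B_\theta g-B_{\theta'}g'\rangle\\&\ge2\kappa\|g-g'\|^2-2\Lambda|\theta-\theta'|\,\|g\|\,\|g-g'\| .\end{aligned}$$
Both claims follow from $2st\le\kappa s^2+t^2/\kappa$. $\square$

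In particular, each $T_\theta$ is nonexpansive. Write $g_n=g_{\theta_n}(x_n)$. By (2) and (3), the orbit stays within distance $R$ of $P_\Omega x_0$, and
$$\sum_{n\ge0}\rho(x_n)^2\le KR^2. \tag{5}$$

The next estimate will be applied once on every dyadic time scale. For this reason, it is essential that its first term has coefficient exactly one.

**Lemma 5.** *For $T=T_\theta$, all $x,y\in H_1$ and all integers $h\ge0$,*
$$\|T^{h+1}x-T^hx\|\le\|Ty-y\|+\frac{K\|x-y\|}{h+1}.$$

**Proof.** Put $B=B_\theta$, $s=\|Ty-y\|$ and $\delta=\|x-y\|$. In this proof only, write
$$e_k=T^kx-T^{k+1}x,\qquad g_k=g_\theta(T^kx),\qquad \Delta_k=g_{k-1}-g_k .$$
Let $\tilde e_k,\tilde g_k,\tilde\Delta_k$ be the same quantities for $y$, and let $d_k=g_k-\tilde g_k$. The norms $\|e_k\|$ are nonincreasing, $\|e_0\|\le s+2\delta$, and $\|\tilde e_k\|\le s$. Summing (4) gives
$$\kappa\sum_{k\ge0}\|d_k\|^2\le\delta^2,\qquad \kappa\sum_{k=i+1}^{j}\|\Delta_k\|^2\le\|e_i\|^2-\|e_j\|^2,\qquad \kappa\sum_{k\ge1}\|\tilde\Delta_k\|^2\le s^2. \tag{6}$$

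For any two points, with data $(g,m)$ and $(g',m')$, relation (1) says that
$$\langle Lg,m'-m\rangle\le\langle g,B(g'-g)\rangle. \tag{7}$$
Apply (7) to consecutive points of each orbit. This yields
$$\langle g_k,B\Delta_k\rangle\ge\tfrac12\langle e_k,e_k+e_{k-1}\rangle=\tfrac34\|e_k\|^2+\tfrac14\|e_{k-1}\|^2-\tfrac14\|L\Delta_k\|^2\ge\|e_k\|^2-\tfrac\Lambda4\|\Delta_k\|^2,$$
$$\langle\tilde g_k,B\tilde\Delta_k\rangle\le\langle\tilde g_{k-1},B\tilde\Delta_k\rangle\le\tfrac12\langle\tilde e_{k-1},\tilde e_{k-1}+\tilde e_k\rangle\le s^2 .$$
Now apply (7) to $T^kx$ and $T^ky$ in both orders. For $\Phi_k=\langle g_k,Bd_k\rangle$, we get
$$-s\delta\le\langle\tilde g_k,Bd_k\rangle\le\Phi_k\le\|e_k\|\delta .$$
These estimates are linked by the identity
$$\langle g_k,B\Delta_k\rangle-\langle\tilde g_k,B\tilde\Delta_k\rangle=\Phi_{k-1}-\Phi_k-\langle\Delta_k,Bd_{k-1}\rangle+\langle d_k,B\tilde\Delta_k\rangle .$$
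Sum it over $i<k\le j$, and use (6) and the Cauchy–Schwarz inequality:
$$(j-i)\big(\|e_j\|^2-s^2\big)\le\frac{\Lambda}{4\kappa}\big(\|e_i\|^2-\|e_j\|^2\big)+\Big(1+\frac\Lambda\kappa\Big)\delta\big(\|e_i\|+s\big).$$
If $\|e_j\|>s$, then $\|e_i\|^2-\|e_j\|^2\le\|e_i\|^2-s^2\le2\delta(\|e_i\|+s)$. In that case,
$$(j-i)\big(\|e_j\|^2-s^2\big)\le K_1\delta\big(\|e_i\|+s\big),\qquad K_1=1+2\Lambda/\kappa. \tag{8}$$

Choose $j\in\{0,\dots,h\}$ maximizing $(j+1)(\|e_j\|-s)$. We may assume that the maximum is positive. If $j=0$, it is at most $2\delta$. Otherwise, take $i=\lfloor j/2\rfloor$. Maximality gives $\|e_i\|-s\le2(\|e_j\|-s)$, that is, $\|e_i\|+s\le2\|e_j\|$. Since $j+1\le3(j-i)$, inequality (8) bounds the maximum by $6K_1\delta$. $\square$

**Lemma 6.** *For every schedule, $k\ge0$ and $h\ge1$,*
$$\sum_{n=k}^{k+h-1}\|g_n\|^2\le\kappa^{-2}h\,\rho(x_k)^2. \tag{9}$$
*Moreover, there is $q>2$, depending only on $a$, such that $\sum_{n<N}\|g_n\|^q\le KN\rho(x_0)^q$ for all $N$.*

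**Proof.** Summing (3) with $p=x_k$ gives (9). Put $w_n=\|g_n\|^2$ and $K_2=4\Lambda^2/\kappa^2$. By (2), the right side of (9) is at most $K_2hw_k$.

For $t\ge w_0$, the set $E_t=\{n<N:w_n>t\}$ splits into maximal runs $\{k+1,\dots,k+l\}$, each with $w_k\le t$. The sum of $w_n$ over such a run is at most $K_2(l+1)t$. Hence
$$\sum_{n\in E_t}w_n\le2K_2\,t\,|E_t| .$$
Let $\delta=1/(4K_2)$ and $E=E_{w_0}$. Multiplying by $\delta t^{\delta-1}$ and integrating over $t>w_0$, we find
$$\sum_{n\in E}w_n\big(w_n^\delta-w_0^\delta\big)\le\frac12\sum_{n\in E}w_n^{1+\delta}.$$
Since $w_n\le w_0$ outside $E$, it follows that $\sum_{n<N}w_n^{1+\delta}\le2w_0^\delta\sum_{n<N}w_n$. Applying (9) to both factors proves the claim with $q=2+2\delta$. $\square$

**Lemma 7.** *For every schedule and every $N\ge1$,*
$$\sum_{n<N}\|x_{n+1}-x_n\|\le K\rho(x_0)\sqrt{N(1+\tau_NV_N)} .$$

**Proof.** Write $\rho_0=\rho(x_0)$. Fix $n<N$, freeze the operator $T=T_{\theta_n}$, and let $\varphi(x)=\|Tx-x\|$. Put $J=\lfloor\log_2(n+1)\rfloor$, $k_j=n+1-2^j$ for $0\le j<J$, and $k_J=0$. Then $k_0=n$ and $k_{j-1}-k_j\ge2^{j-1}$.

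For $j<J$, set $y_j=T^{k_j-k_{j+1}}x_{k_{j+1}}$. By (4),
$$\|y_j-x_{k_j}\|^2\le K\sum_{k_{j+1}\le k<k_j}|\theta_k-\theta_n|^2\|g_k\|^2. \tag{10}$$
Let $y_J$ be the fixed point of the contraction $y\mapsto(x_0+(n+1)Ty)/(n+2)$. Then
$$\|y_J-x_0\|=(n+1)\varphi(y_J),\qquad \|Ty_J-x_0\|=(n+2)\varphi(y_J).$$
Thus (3), with $p=x_0$, gives $\varphi(y_J)\le K\rho_0/\sqrt{n+1}$.

We have $\varphi(x_n)\le\varphi(y_0)+2\|y_0-x_n\|$. For $1\le j\le J$, Lemma 5 gives
$$\varphi(y_{j-1})\le\varphi(y_j)+K2^{-j}\|y_j-x_{k_j}\| .$$
To add these inequalities, put $I_{n,h}=\{k\ge0:n-h\le k<n\}$ and
$$o_{n,h}=\max_{k\in I_{n,h}}|\theta_k-\theta_n|,\qquad G_{n,h}=\Big(\frac1h\sum_{k\in I_{n,h}}\|g_k\|^2\Big)^{1/2},$$
both being zero for $n=0$. The indices in (10) lie in $I_{n,2^{j+2}}$. Therefore,
$$\|x_{n+1}-x_n\|=\varphi(x_n)\le\frac{K\rho_0}{\sqrt{n+1}}+K\sum_{h=4,8,16,\dots}h^{-1/2}\,o_{n,h}\,G_{n,h}. \tag{11}$$

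The first term sums over $n<N$ to at most $K\rho_0\sqrt N$. This finishes the proof if $V_N=0$. Otherwise, let $h_*=N\tau_N/V_N$ and $q'=q/(q-1)<2$. Jensen's inequality and Lemma 6 give
$$\sum_{n<N}G_{n,h}^q\le\sum_{k<N}\|g_k\|^q\le KN\rho_0^q .$$
Also, $o_{n,h}\le\tau_N$. We have $\sum_{n<N}o_{n,h}\le hV_N$, because each increment of the schedule affects at most $h$ windows. Hence
$$\sum_{n<N}o_{n,h}^{q'}\le N\tau_N^{q'}\min\{1,h/h_*\}.$$
By Hölder's inequality, the second term of (11) sums to at most
$$KN\tau_N\rho_0\sum_{h=4,8,16,\dots}h^{-1/2}\min\{1,h/h_*\}^{1/q'} .$$
Since $1/q'>1/2$, this series decays geometrically on both sides of $h_*$, and its sum is at most $Kh_*^{-1/2}$. The resulting bound is $K\rho_0\sqrt{N\tau_NV_N}$. $\square$

**Theorem 1.** *Let $\Omega\ne\emptyset$, and let $\{x_n\}$ be generated by Algorithm 3 with parameters in $[a,1-a]$. For every $N\ge1$,*
$$\sum_{n=\lfloor N/2\rfloor}^{N-1}\|x_{n+1}-x_n\|\le KR\sqrt{1+\tau_NV_N}.$$
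*Consequently, $\min_{n<N}\|x_{n+1}-x_n\|\le KR\sqrt{1+\tau_NV_N}\,/N$.*

**Proof.** By (5), some $k\le\lfloor N/2\rfloor$ satisfies $\rho(x_k)\le KR/\sqrt N$. Apply Lemma 7 to the $N-k$ steps starting from $x_k$. $\square$

**Theorem 2.** *Under the hypotheses of Theorem 1, assume also that $\dim H_1=d<\infty$ and $W=\sup_{N\ge1}W_N<\infty$. Then*
$$\sum_{n\ge0}\|x_{n+1}-x_n\|\le Kc_dR\sqrt{1+W}.$$

**Proof.** We first show that, for all $k\ge0$ and $h\ge1$,
$$\sum_{n=k}^{k+h-1}\|x_{n+1}-x_n\|\le K\rho(x_k)\sqrt{(1+W)h}. \tag{12}$$
The first two steps are at most $K\rho(x_k)$, by (1) and (9). Let $l\in\{1,2,4,\dots\}$. By (2) and (9), some $k'\in[k+l,k+2l)$ satisfies $\rho(x_{k'})\le K\rho(x_k)$. The variation of the schedule on $[k+l,k+4l]$ is at most $2W$. Lemma 7, started at $k'$, therefore bounds the sum of the steps with indices in $[k+2l,k+4l)$ by $K\rho(x_k)\sqrt{(1+W)l}$. Summing over $2l<h$ proves (12).

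By (12), the orbit is stationary once $\rho$ vanishes. So assume that $\rho_0=\rho(x_0)>0$. Put $c=\kappa/(8\Lambda^2)$ and $\chi=\sqrt{c\kappa}<1$. From (2) and (3),
$$\rho(p)\le\chi\rho(x_n)\quad\Longrightarrow\quad\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c\,\rho(x_n)^2. \tag{13}$$
Let $n_j$ be the first index with $\rho(x_{n_j})\le\chi^j\rho_0$, which exists by (5), and let $p_j=x_{n_j}$. By (13), the distance $\|x_n-p_{j+1}\|$ is nonincreasing for $0\le n\le n_j$. Hence both $\{p_{2j}\}$ and $\{p_{2j+1}\}$ are self-contracted.

Summing (13) with $p=p_{j+2}$ over $n_j\le n<n_{j+1}$ gives
$$c\,(n_{j+1}-n_j)\,\chi^{2j+2}\rho_0^2\le\|p_j-p_{j+2}\|^2 .$$
By (12), the length of the orbit between $n_j$ and $n_{j+1}$ is then at most $K\sqrt{1+W}\,\|p_j-p_{j+2}\|$. These blocks contain all nonzero steps. Since the orbit has diameter at most $2R$, Lemma 2 completes the proof. $\square$

The condition on $W$ holds, for instance, when the three parameter sequences are monotone, or when $|\theta_{n+1}-\theta_n|=O(1/n)$.

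## 4. Worst-Case Examples

We now show that both theorems are sharp. The examples perturb only one of the parameters $\alpha_n=\beta_n=\gamma_n=\frac12$ used in the experiment of [5].

**Example 1.** Write the points of $H_1=\mathbb R^4$ as $(\xi,s,t)$, with $\xi\in\mathbb R^2$. Let
$$A(\xi,s,t)=(\sqrt2\,s,\,t),\qquad Q=\{0\}\subset\mathbb R^2,\qquad \alpha_n=\beta_n=\tfrac12,\qquad \gamma_n=\tfrac12+\mu_n,$$
where $|\mu_n|\le\frac14$. Then $S(\xi,s,t)=(\xi,-s,0)$. For $x_n=(\xi_n,s_n,t_n)$, we get $Su_n=(\xi_n,2\mu_ns_n,0)$ and $Sv_n=(\xi_n,0,0)$. Algorithm 3 becomes
$$x_{n+1}=P_C(\xi_n,\mu_ns_n,0). \tag{14}$$

Given integers $N,h\ge1$, let $\eta=(24N)^{-1/2}$ and $\zeta=(16h)^{-1/2}$. Denote by $E_{N,h}$ the plane spanned by the orthonormal vectors
$$f_1=\big(\sqrt{1-2\eta^2},\,0,\,\eta,\,\eta\big),\qquad f_2=\big(0,\,\sqrt{1-2\zeta^2},\,\zeta,\,-\zeta\big).$$
The component along $f_1$ decays on the time scale $N$. Changes of $\mu_n$ make it drive an oscillation along $f_2$ on the time scale $h$.

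**Lemma 8.** *Let $0<\mu\le\frac14$. Suppose that $|\mu_n|\le\mu$ and $|\sum_{k<n}\mu_k|\le h\mu$ for $n\le N$. Let $x_n=X_nf_1+Y_nf_2$ be the orbit of (14) with $C=E_{N,h}$ and $x_0=f_1$. For $n\le N$,*
$$\tfrac78\le X_n\le1-n\eta^2,\qquad |Y_n|\le\frac{\eta}{16\zeta},\qquad \tfrac{13}{16}\eta\le s_n,t_n\le\tfrac{17}{16}\eta .$$
*For $n<N$, we have $X_n-X_{n+1}\ge\eta^2$. If also $|\mu_n|=\mu$, then*
$$\operatorname{sign}(\mu_n)\,(Y_{n+1}-Y_n)\ge\eta\zeta\mu/4 .$$

**Proof.** Put $y_n=\zeta Y_n/\eta$, so that $s_n=\eta(X_n+y_n)$ and $t_n=\eta(X_n-y_n)$. Taking inner products with $f_1$ and $f_2$ in (14) gives
$$X_{n+1}-X_n=-\eta^2\big(2X_n-\mu_n(X_n+y_n)\big),\qquad y_{n+1}-y_n=\zeta^2\big(\mu_n(X_n+y_n)-2y_n\big). \tag{15}$$
Let $\Sigma_n=\zeta^2\sum_{k<n}\mu_k$, so that $|\Sigma_n|\le\mu/16$. The numbers $\tilde y_n=y_n-\Sigma_n$ satisfy
$$\tilde y_{n+1}=(1-2\zeta^2)\tilde y_n+\zeta^2\big(\mu_n(X_n+y_n-1)-2\Sigma_n\big). \tag{16}$$

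We prove by induction that $1-3n\eta^2\le X_n\le1-n\eta^2$ and $|\tilde y_n|\le5\mu/32$. Both hold for $n=0$. For $n\le N$, they imply
$$X_n\in[\tfrac78,1],\qquad |y_n|\le\tfrac\mu4\le\tfrac1{16},\qquad X_n\pm y_n\in[\tfrac{13}{16},\tfrac{17}{16}].$$
Hence $2X_n-\mu_n(X_n+y_n)\in[1,3]$, and the last bracket in (16) has modulus at most $5\mu/16$. This closes the induction.

Finally, if $|\mu_n|=\mu$, then (15) gives $\operatorname{sign}(\mu_n)(y_{n+1}-y_n)\ge\zeta^2\mu(\frac{13}{16}-\frac12)\ge\zeta^2\mu/4$. $\square$

**Theorem 3.** *Let $0<\omega\le\tau\le\frac12$. There is a schedule with $\alpha_n=\beta_n=\frac12$ and $|\gamma_n-\frac12|=\tau/2$, satisfying $\tau_N\le\tau$ and $V_N\le\omega N$ for all $N$, for which Algorithm 3 has the following properties.*

(i) *For every $N\ge1$, there are a consistent SFP in $\mathbb R^4$ and an initial point with $R=1$ such that*
$$\|x_{n+1}-x_n\|\ge\frac{\sqrt{1+\tau\omega N}}{222\,N}\qquad\text{for all }n<N .$$

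(ii) *There are a single consistent SFP in $\ell^2$ and an initial point such that*
$$\|x_{n+1}-x_n\|\ge\frac{\sqrt{1+\tau\omega n}}{444\,n\log_2(2n)}\qquad\text{for all }n\ge1 .$$

**Proof.** Take $h=\lceil\tau/\omega\rceil\le2\tau/\omega$, $\mu=\tau/2$ and $\mu_n=(-1)^{\lfloor n/h\rfloor}\mu$. Then $V_N\le\tau N/h\le\omega N$, and Lemma 8 applies for every $N$. For $C=E_{N,h}$ and $x_0=f_1$, we have $\Omega=\{0\}$ and $R=1$. For $n<N$,
$$\|x_{n+1}-x_n\|^2\ge\eta^4+\frac{\eta^2\zeta^2\mu^2}{16}\ge\frac1{576N^2}+\frac{\tau\omega}{49152\,N}.$$
This proves (i), since $49152<222^2$.

For (ii), form the Hilbert direct sum of these problems over $N=2^i$, $i\ge1$. Start the $i$th component at $1/i$ times its vector $f_1$. The operator still has norm $\sqrt2$, so the components evolve independently. For $2^{i-1}\le n<2^i$, apply (i) to the $i$th component. $\square$

Every variation budget $0<V\le\tau N$ has the form $\omega N$ with $\omega\le\tau$. Thus, part (i) matches Theorem 1 for all $N$, all $0<\tau\le\frac12$ and all such $V$.

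**Corollary 1.** *Let $0<\omega\le\tau\le\frac12$ and $0<\varepsilon\le R$. Consider all consistent problems with $d(x_0,\Omega)\le R$, and all schedules in $[a,1-a]^3$ with $\tau_N\le\tau$ and $V_N\le\omega N$ for every $N$. For Algorithm 3,*
$$10^{-5}\Big(\frac R\varepsilon+\tau\omega\frac{R^2}{\varepsilon^2}\Big)\le\sup N_\varepsilon\le K\Big(\frac R\varepsilon+\tau\omega\frac{R^2}{\varepsilon^2}\Big).$$

**Proof.** If $N=N_\varepsilon-1\ge1$, Theorem 1 gives $\varepsilon N\le KR\sqrt{1+\tau\omega N}$. The upper bound follows.

For the lower bound, let $M=\max\{R/(222\varepsilon),\ \tau\omega R^2/(222\varepsilon)^2\}$. If $M\ge1$, use Theorem 3(i) with $N=\lfloor M\rfloor$, and multiply the initial point by $R$. The first $N$ steps are at least $\varepsilon$, so $N_\varepsilon>M$. For $M<1$, this inequality is automatic. $\square$

The case $\omega=\tau$ of the construction is $\gamma_n=\frac12+(-1)^n\tau/2$. For every fixed $\tau\in(0,\frac12]$, this schedule has worst-case iteration count of order $\varepsilon^{-2}$.

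Next, we join infinitely many copies of Example 1 inside one convex set. This shows that the bound on $W_N$ in Theorem 2 cannot be replaced by any bound tending to infinity.

**Theorem 4.** *Let $\lambda_N>0$ and $\lambda_N\to\infty$. There are a consistent SFP in $\mathbb R^4$ with compact $C$, an initial point in $C$, and a schedule in $[\frac14,\frac34]^3$ with*
$$\alpha_n=\beta_n=\tfrac12,\qquad \gamma_n\to\tfrac12,\qquad W_N\le\lambda_N\ \text{ for all }N\ge1,$$
*such that Algorithm 3 satisfies $\sum_n\|x_{n+1}-x_n\|=\infty$.*

**Proof.** We use iteration (14). It suffices to arrange that
$$n|\mu_{n+1}-\mu_n|\le\inf_{N\ge n/2}\lambda_N\qquad(n\ge1), \tag{17}$$
because this implies $W_N\le\lambda_N$. The right side of (17) tends to infinity.

For a compact convex set $C\subset\mathbb R^2\times[0,1]^2$, let $F(C)=\{\xi:(\xi,0,0)\in C\}$. Call $C$ *admissible* if $F(C)$ has nonempty interior in $\mathbb R^2$, and $C$ contains both $F(C)\times[0,1]^2$ and $x_0=(0,0,1,1)$.

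We construct admissible sets $C_0\supset C_1\supset\cdots$ and indices $0=n_0<n_1<\cdots$. At stage $j$, the numbers $\mu_0,\dots,\mu_{n_j}$ are fixed, $\mu_{n_j}=0$, and the orbit for $C_j$ satisfies
$$\sum_{n<n_i}\|x_{n+1}-x_n\|>i\qquad(1\le i\le j). \tag{18}$$
Start with $C_0=[-1,1]^2\times[0,1]^2$ and $\mu_0=0$. Suppose that stage $j$ is complete, and put $F=F(C_j)$.

*Step 1: choice of scales.* Extend $\{\mu_n\}$ by zeros. By Theorem 2 and (5), the orbit for $C_j$ converges to some $(\xi^*,0,0)$ with $\xi^*\in F$. Rigid motions of the $\xi$-plane preserve the form of (14). We may therefore assume that $0\in\operatorname{int}F$ and $\xi^*=(\ell,0)$, with $\ell>0$. By convexity, there is $\delta>0$ such that
$$[0,\tfrac{47}{48}\ell]\times[-\delta,\delta]\subset F .$$
Put $\mu=1/(4j+4)$. Choose an integer $J$ so large that
$$\ell/\sqrt J\le\delta\quad\text{and}\quad J\Delta>2(j+1),\qquad\text{where }\Delta=\frac{\ell\mu}{192\sqrt{6J}} .$$
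Then choose $m>n_j$ such that
$$\|x_m-(\xi^*,0,0)\|<\Delta/4. \tag{19}$$

*Step 2: a model orbit.* Let $b$ be a large integer, $N=12Jb$ and $h=3b$. Let $\psi$ be the $6$-periodic function that is affine between consecutive integers and takes the values $0,1,1,0,-1,-1$ at $0,\dots,5$. Define
$$\nu_k=0\quad(0\le k\le N/2),\qquad \nu_k=\mu\,\psi(k/b)\quad(N/2\le k\le N).$$
The partial sums of $\{\nu_k\}$ lie in $[0,h\mu]$, so Lemma 8 applies to this sequence. Multiply its orbit by $\ell/\sqrt{1-2\eta^2}\in[\ell,2\ell]$, and call the result $\hat x_k=(\hat\xi_k,\hat s_k,\hat t_k)$. Then $\hat\xi_0=\xi^*$.

For $k\le N/2$, we have $Y_k=0$, so $\hat\xi_k$ lies on the segment from $0$ to $\xi^*$. For $k\ge N/2$, we have $X_k\le47/48$. Since $\eta/\zeta=(6J)^{-1/2}$, the point $\hat\xi_k$ then lies in the rectangle above. For large $b$, also $0<\hat s_k,\hat t_k\le1$. Hence all $\hat x_k$ belong to $C_j$.

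There are $J$ disjoint runs of $b$ steps on which $\nu_k=\mu$. By Lemma 8, the endpoints of each run are at distance at least $\ell b\eta\zeta\mu/4=\Delta$.

*Step 3: the new set.* Define
$$E^+=E_{N,h}+\big(\{0\}\times[0,\infty)^2\big)=\{(\xi,s,t):s\ge\phi_+(\xi),\ t\ge\phi_-(\xi)\},$$
where
$$\phi_\pm(\xi)=\frac{\eta\,\xi^1}{\sqrt{1-2\eta^2}}\pm\frac{\zeta\,\xi^2}{\sqrt{1-2\zeta^2}},\qquad \xi=(\xi^1,\xi^2).$$
Put $C_{j+1}=C_j\cap E^+$. The set $F(C_{j+1})$ is the intersection of $F$ with a cone that has nonempty interior and vertex $0\in\operatorname{int}F$. As $b\to\infty$, the forms $\phi_\pm$ tend to zero. Thus $C_{j+1}$ is admissible for large $b$.

The vector $\hat x_{k+1}-(\hat\xi_k,\nu_k\hat s_k,0)$ is orthogonal to $E_{N,h}$, and its last two coordinates are positive by Lemma 8. So $\hat x_{k+1}$ is the projection of $(\hat\xi_k,\nu_k\hat s_k,0)$ onto $E^+$. Since $\hat x_{k+1}\in C_j$, it is also the projection onto $C_{j+1}$. The model is therefore an orbit of (14) for $C_{j+1}$.

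*Step 4: joining the orbits.* Keep $\mu_n=0$ for $n_j\le n\le m$. Set $\mu_{m+k}=\nu_k$ for $0\le k\le N$, and $n_{j+1}=m+N$. The new nonzero increments occur at indices $n\ge6Jb$. If $b\ge m$, they satisfy $n|\mu_{n+1}-\mu_n|\le13J$. So (17) holds for large $b$.

The interior of $C_j$ is dense in $C_j$, and each interior point belongs to $C_{j+1}$ for large $b$. By Lemma 1(i), $P_{C_{j+1}}\to P_{C_j}$ pointwise as $b\to\infty$. Since $m$ does not depend on $b$, the strict inequalities (18) and (19) hold for the orbit for $C_{j+1}$ once $b$ is large. Fix such a $b$.

Because $\nu_0=0$, the points $\hat x_0$ and $(\xi^*,0,0)$ have the same successor. Nonexpansiveness and (19) give
$$\|x_{m+k}-\hat x_k\|<\Delta/4\qquad(1\le k\le N).$$
Each of the $J$ runs thus contributes at least $\Delta/2$ to the length of the orbit. Their total exceeds $j+1$, which completes stage $j+1$.

Finally, let $C=\bigcap_jC_j$. This set contains $x_0$, and $F(C)=\bigcap_jF(C_j)$ is nonempty by compactness. So the problem is consistent. Compactness and Lemma 1(i) also give $P_{C_j}\to P_C$ pointwise. By (18), the orbit for $C$ has length at least $i$ up to time $n_i$, for every $i$. The amplitudes $1/(4j+4)$ tend to zero, so $\gamma_n\to\frac12$. $\square$

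These results carry over to a classical method.

**Corollary 2.** *Let $C_1,\dots,C_m$ be closed convex subsets of a Hilbert space $H$ with nonempty intersection $\Omega$. Consider*
$$x_{n+1}=\big(I+\theta_n^m(P_{C_m}-I)\big)\cdots\big(I+\theta_n^1(P_{C_1}-I)\big)x_n,\qquad \theta_n\in[a,2-a]^m .$$
*Theorems 1 and 2 hold for this iteration, with $K$ depending on $a$ and $m$. For $m=3$, they are sharp in the sense of Theorems 3 and 4.*

**Proof.** Put $y^0=x$, $g^i=\theta^i(y^{i-1}-P_{C_i}y^{i-1})$ and $y^i=y^{i-1}-g^i$. Take $\mathbb H=H^m$, $D=\prod_iC_i$ and $Lg=\sum_ig^i$. The point $z=(P_{C_i}y^{i-1})_i$ equals $L^*x-M_\theta g$, where $(M_\theta g)^i=g^i/\theta^i+\sum_{k<i}g^k$. For $B_\theta=M_\theta-\frac12L^*L$,
$$\langle B_\theta g,g\rangle=\sum_i\Big(\frac1{\theta^i}-\frac12\Big)\|g^i\|^2 .$$
Thus Lemma 3 holds, and the upper bounds follow with the same proofs.

For sharpness, note that (14) is this iteration for the sets $\{s=0\}$, $\{t=0\}$ and $C$, with $\theta_n=(1-\mu_n,1,1)$. $\square$

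## 5. Conclusions

For consistent problems and parameters kept away from 0 and 1, the worst-case step of the partially projective algorithm is governed by the product of the range and the total variation of its schedule. If this product stays bounded, the algorithm has the same $O(1/\varepsilon)$ guarantee for its stopping test as the CQ and SFP-TTP algorithms. Persistent oscillation, however small, can raise the count to order $\varepsilon^{-2}$. The advantage observed in [5] therefore does not extend to all the schedules allowed there. In finite dimension, bounded variation on the windows $[N,2N]$ ensures finite length, and no bound tending to infinity does.

The lower bounds concern the steps and the length of the orbit. By (5), the smallest feasibility residual among the first $N$ iterates is $O(N^{-1/2})$ for every schedule considered here. This supports testing the residual directly when the parameters vary. We have not determined the best dependence of the constants on $a$.
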